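# Minimax Deconvolution of Diffraction-Limited Images

Claude

*Autonomous unpublished manuscript*

Abbreviated title: Diffraction-Limited Deconvolution

**Abstract**

A periodic $N\times N$ image of total variation at most $C$ is observed through a diffraction-limited optical system, above the Nyquist rate, in Gaussian white noise of variance $\sigma^2$. Its frequencies inside the passband must be restored. For every centrally symmetric convex pupil, and for $N^\varepsilon\le C/\sigma\le N^{3/2}$, the minimax quadratic risk is proved to be $C^{4/3}\sigma^{2/3}$ up to a power of $\log N$. If the pupil is also smooth and positively curved, as a disc is, the risk is equivalent to $C^{4/3}(\sigma^2\log N)^{1/3}$, and thresholding in any orthonormal basis of the passband misses it by a power of $C/\sigma$. These rates are reached by a convex program with constraints on "mirror wave packets". Exact rates are also obtained, in a similar range of $C/\sigma$, for a zero of any order $p>1/2$ on a smooth positively curved cutoff. They have a phase transition at $p=3/2$, which is the order of a circular pupil.

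AMS Classifications: Primary: 62C20, 62G05. Secondary: 42B10, 94A08.

Keywords: Hyperbolic deconvolution, minimax optimality, total variation, wave packets, Paley inequality.

## 1. Introduction

We consider the restoration of an $N\times N$ image $\theta$ from

$$Y[x]=\theta\star u[x]+\nu[x], \tag{1.1}$$

where $\nu$ is a Gaussian white noise of variance $\sigma^2$ and $u$ is the point spread function of a telescope, a camera or a microscope. For incoherent light and no aberration, the Fourier transform of $u$ is the autocorrelation of the pupil [8]. It is zero outside a bounded passband $\Omega$ and tends to zero at the boundary. The highest transmitted frequencies are therefore buried in the noise. The question is how well they can be recovered when the total variation of $\theta$ is at most $C$.

Kalifa and Mallat [11] called such a problem a hyperbolic deconvolution. In one dimension, for a zero of order $p\ge1$, they built a mirror wavelet basis in which thresholding reaches the minimax risk. Up to a logarithm, this risk is

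$$C^2\,(\sigma/C)^{2/(2p+1)} . \tag{1.2}$$

They extended the construction to separable kernels on images, with a bound on the variation of each row and column. The transfer function of a round lens is not separable. It vanishes to order $3/2$ on a circle and stays zero beyond it. Their results give neither the minimax risk for this kernel nor a basis adapted to it.

To our knowledge, later work does not settle these questions. Wavelet-vaguelette methods [6] apply to transfer functions with a power law decay. The boxcar problems of [9, 10] involve isolated zeros in one dimension. Del Álamo and Munk [5] obtain nearly minimax rates over bounded variation functions in any dimension, but they need a vaguelette system, and they point out that band-limited kernels do not satisfy their assumption.

This paper computes the minimax risk $r_n$ for restoring the frequencies of $\theta$ in $\Omega$. For every centrally symmetric convex pupil, with sampling above the Nyquist rate and $N^\varepsilon\le C/\sigma\le N^{3/2}$, we prove that

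$$C^{4/3}\sigma^{2/3}\;\lesssim\; r_n\;\lesssim\; C^{4/3}\sigma^{2/3}(\log N)^{11}. \tag{1.3}$$

The exponent is thus the same for a disc, a square and a hexagon. If the pupil is smooth and positively curved, then

$$r_n\sim C^{4/3}(\sigma^2\log N)^{1/3}. \tag{1.4}$$

For such a pupil, setting $p=3/2$ in (1.2) would give the much larger value $C^{3/2}\sigma^{1/2}$. Section 3 proves that, up to a logarithm, no diagonal estimator in any orthonormal basis does better than this larger value. The program of [11], which is to find a good basis and threshold in it, therefore cannot reach the minimax rate for a round lens.

Section 4 replaces the basis by a redundant family of wave packets, and orthosymmetry by an interpolation inequality. The difficulty is that the data say nothing about the spectrum outside $\Omega$, so the inequality must be one-sided. Its closest precedent is a theorem of Fournier [7], complementary to one of Yudin [16]: if the Fourier coefficients of an integrable function on the two-dimensional torus vanish inside a strictly convex set, then those on the boundary are square summable. Section 5 derives (1.3) and (1.4). It also computes the exact rate for a zero of any order $p>1/2$ on a smooth positively curved cutoff. The proofs are in the appendices.

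We write $a\lesssim b$ if $a\le Ab$, and $a\sim b$ if $a\lesssim b\lesssim a$. The constants $A,c>0$ may change from line to line. They may depend on $\Omega$, $p$, $\varepsilon$ and the constants in the hypotheses, but not on $N$, $C$ or $\sigma$. The size $N$ is always supposed large enough.

## 2. Minimax Estimation in a Passband

Images are $N$ periodic, and $|x|$ is the periodic distance from the pixel $x$ to $0$. The Fourier transform $\widetilde f(\omega)=\sum_x f[x]e^{-i\omega\cdot x}$ is defined on the grid $(2\pi/N)\mathbb Z^2$ modulo $2\pi$, and $\|f\|^2=N^{-2}\sum_\omega|\widetilde f(\omega)|^2$. The spectrum of $f$ is the support of $\widetilde f$. A function of a continuous frequency defines a filter through its values on the grid.

The passband $\Omega$ is an open convex set, symmetric about $0$, whose closure lies in $(-\pi,\pi)^2$. Let $d(\omega)$ be the distance to $\partial\Omega$. We say that $\Omega$ is *curved* if $\partial\Omega$ is $\mathbf C^\infty$ with positive curvature. The autocorrelation of the pupil $\Omega/2$ is proportional to the area

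$$m(\omega)=|\Omega\cap(2\omega-\Omega)| . \tag{2.5}$$

The kernel $u$ is real and $\widetilde u=0$ outside $\Omega$. Inside $\Omega$ we make one of two hypotheses.

- **(D)** Diffraction: $|\widetilde u(\omega)|\sim m(\omega)$.
- **(H$_p$)** Hyperbolic zero of order $p>1/2$: $\Omega$ is curved and $|\widetilde u(\omega)|\sim d(\omega)^p$.

If $\Omega$ is curved then $m\sim d^{3/2}$, so (D) is the same as (H$_{3/2}$). Both hypotheses allow an additional sensor blur that does not vanish on $\overline\Omega$.

Let $\mathbf V$ be the space of real images with spectrum in $\Omega$. Applying the pseudo-inverse of the convolution to (1.1) gives

$$X=P_{\mathbf V}\theta+z,\qquad \widetilde z=\mathbf 1_\Omega\,\widetilde\nu/\widetilde u . \tag{2.6}$$

With $D_1,D_2$ the horizontal and vertical finite differences, we set

$$\|\theta\|_{tv}=\sum_x\big(|D_1\theta[x]|^2+|D_2\theta[x]|^2\big)^{1/2},\qquad \Theta=\{\theta\text{ real}:\ \|\theta\|_{tv}\le C\}.$$

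This is $N$ times the total variation of [11], so an image with a few long edges of unit contrast has $C\sim N$. No amplitude bound is imposed. We often use $\|\theta\|_{tv}\le4\|\theta\|_1$.

The set $\Theta$ contains images of energy $\sim C^2$ whose spectrum is outside $\Omega$, and these leave no trace in the data. The risk is therefore measured in the passband:

$$r_n(\Theta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \mathsf E\|\hat\theta-P_{\mathbf V}\theta\|^2 . \tag{2.7}$$

It is studied in the range

$$N^\varepsilon\le C/\sigma\le N^{1/\alpha}, \tag{2.8}$$

where $\varepsilon>0$ is arbitrary, $\alpha=2/3$ under (D), and $\alpha=\min\big(\frac4{2p+3},\frac6{4p+3}\big)$ under (H$_p$). Since $\alpha<1$, this range includes $C/\sigma\sim N$. The upper limit ensures that the $O(N)$ frequencies within a few grid steps of $\partial\Omega$ do not dominate the risk.

## 3. Diagonal Estimation

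A diagonal estimator in a real orthonormal basis $\mathcal B$ of $\mathbf V$ has the form

$$\hat\theta=\sum_{g\in\mathcal B}\mathsf d_g(\langle X,g\rangle)\,g, \tag{3.9}$$

with arbitrary decision functions $\mathsf d_g$. This includes hard and soft thresholding with any thresholds. The basis and the decision functions may depend on $u$, $N$, $C$ and $\sigma$.

**THEOREM 1.** *Suppose (H$_p$) and (2.8). For every real orthonormal basis of $\mathbf V$, every diagonal estimator satisfies*

$$\sup_{\theta\in\Theta}\mathsf E\|\hat\theta-P_{\mathbf V}\theta\|^2\;\gtrsim\;\frac{C^2}{\log N}\Big(\frac\sigma C\Big)^{2/(2p+1)} . \tag{3.10}$$

The proof is in Appendix A, and uses images made of a few point sources. A point source has much energy near the cutoff, but it can be located from its lower frequencies. A diagonal estimator cannot transfer this information from one coefficient to another. The next section quantifies the transfer.

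## 4. Mirror Wave Packets

### 4.1. *Construction*

Mirror wavelets segment the frequency axis dyadically as it approaches the cutoff. In two dimensions, each dyadic layer must also be cut into pieces on which $\partial\Omega$ is nearly flat. Such decompositions are classical in the study of Bochner–Riesz means [4, 13]. Their relation to the function (2.5) is developed by Bampouras and Perfekt [1].

At each point of $\partial\Omega$, choose a primitive integer vector pointing into $\Omega$, and map it to $(0,1)$ by a matrix of $GL_2(\mathbb Z)$. This permutes the grid frequencies, the dual map permutes the pixels, and distances change by bounded factors. In these coordinates $\Omega$ is locally $\{H>0\}$, where

$$H(\omega)=\omega_2-\gamma(\omega_1)$$

and $\gamma$ is convex and Lipschitz. We denote by $\gamma'$ its right derivative and by $\gamma''$ its second derivative, which is a positive measure.

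A *chart* is a set $\{\omega_1\in J^+,\ |H|<r_0\}$ on which this description holds and $d\sim|H|$. It is taken so small that it is disjoint from its reflection through $0$ and contains no two points congruent modulo $2\pi$. In the middle of $J^+$ we choose an interval $J$ much shorter than $|J^+|$ and $r_0$. We keep finitely many charts such that the open arcs above the intervals $J$ cover $\partial\Omega$, and we fix small dyadic constants $\delta_0,\ell_0$.

Let $\delta\le\delta_0$ be dyadic. Write $kI$ for the closed interval with the same center as $I$ and $k$ times its length. A dyadic interval $I$ of length $\ell\le\ell_0$ which meets $J$ is *$\delta$-flat* if $\ell\,\gamma''(4I)\le\delta/8$. On $4I$, the function $\gamma$ then exceeds its tangent at the center $s$ of $I$ by at most $\delta/4$. The maximal $\delta$-flat intervals cover $J$. If such an interval has $\ell<\ell_0$, its parent is not flat, so

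$$\gamma''(9I)\ge\frac{\delta}{16\,\ell}. \tag{4.11}$$

In particular $\ell\gtrsim\delta$.

Let $\chi,\psi$ be smooth functions with values in $[0,1]$. We take $\chi=1$ on $[-1/2,1/2]$ with support in $[-1,1]$, and $\psi=1$ on $[1,3]$ with support in $[1/2,4]$. A chart, a scale $\delta$ and a maximal $\delta$-flat interval define a *mirror wave packet* $\phi_\tau$ by

$$\widetilde\phi_\tau(\omega)=\chi\Big(\frac{\omega_1-s}{\ell}\Big)\ \psi\Big(\frac{\omega_2-\gamma(s)-\gamma'(s)(\omega_1-s)}{\delta}\Big). \tag{4.12}$$

This function equals $1$ on $\{\omega_1\in I,\ \delta\le H\le2\delta\}$ and is supported in $\{\omega_1\in2I,\ \delta/4\le H\le4\delta\}$. We add one packet $\phi_0$, with $\delta=\ell=1$ by convention. Its Fourier transform is smooth, takes values in $[0,1]$, has compact support in $\Omega$, and equals $1$ near $0$ and on the part of $\Omega$ not yet covered.

Every $\omega\in\Omega$ now satisfies $\widetilde\phi_\tau(\omega)=1$ for some $\tau$, and there is $A_1\ge3$ such that

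$$\delta/A_1\le d(\omega)\le A_1\delta\quad\text{on the support of }\widetilde\phi_\tau . \tag{4.13}$$

Let $v=\delta\ell$. If $\omega$ is in the support of (4.12), then $\omega+(a,\gamma'(s)a+b)\in\Omega$ for $|a|<\ell$ and $|b|<\delta/4$. This parallelogram is symmetric about $\omega$, so

$$m(\omega)\gtrsim v\quad\text{on the support of }\widetilde\phi_\tau. \tag{4.14}$$

The packets with the same chart, the same $\delta$ and the same $\ell<\ell_0$ are split into ten *chains*, in each of which the intervals $9I$ are disjoint. Each remaining packet is a chain by itself. From now on, all chains have $\delta\ge1/N$, so there are $O(\log^2N)$ of them. If $\Omega$ is curved, then $\ell\sim\delta^{1/2}$ and $v\sim\delta^{3/2}$, and there are $O(1)$ chains for each $\delta$.

### 4.2. *One-Sided Interpolation Inequalities*

For a complex image $h$, let $E(h;s,t)$ be its energy at the frequencies of $\Omega$ where $s\le d\le t$, and let $E(h;s)=E(h;s,\infty)$. Counting grid frequencies gives

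$$E(h;0,t)\lesssim t\,\|h\|_1^2\qquad\text{for }t\ge1/N. \tag{4.15}$$

We write $h_\tau=h\star\phi_\tau$, and for a chain $\mathcal C$ we set

$$E_{\mathcal C}(h)=\sum_{\tau\in\mathcal C}\|h_\tau\|^2\le E(h;0).$$

With $w_\delta[x]=(1+\delta|x|)^{-3}$, the local $\mathbf l^q$ norm of the normalized packet coefficients is

$$|h|_{\mathcal C,q}=\max_{o}\Big(v\sum_{\tau\in\mathcal C}\sum_y w_\delta[y-o]\ \big|v^{-1/2}h_\tau[y]\big|^q\Big)^{1/q}, \tag{4.16}$$

where the maximum is over all pixels $o$. We also set $|h|_{\mathcal C,\infty}=v^{-1/2}\max_{\tau,y}|h_\tau[y]|$. The weights $v\,w_\delta[y-o]$ in (4.16) have a sum $O(1/\delta)$, and $|h|_{\mathcal C,2}^2\le E_{\mathcal C}(h)$.

**THEOREM 2.** *For every chain $\mathcal C$, every image $h$ and every $0<\eta<1$,*

$$E_{\mathcal C}(h)\le A\,\eta^{-3}\,v^{1/2}\,\|h\|_1\,|h|_{\mathcal C,4}+\eta\,E(h;\delta/\eta). \tag{4.17}$$

The proof is in Appendix B. The last term involves only frequencies that are deeper inside the passband, and nothing is assumed about the spectrum outside $\Omega$.

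Since $|h|_{\mathcal C,4}^2\le|h|_{\mathcal C,2}\,|h|_{\mathcal C,\infty}$, Young's inequality turns (4.17) into

$$E_{\mathcal C}(h)\le A\,\eta^{-4}\,\|h\|_1^{4/3}\big(v\,|h|_{\mathcal C,\infty}\big)^{2/3}+2\eta\,E(h;\delta/\eta). \tag{4.18}$$

Summing over all chains loses a power of $\log N$. For a curved passband this loss can be removed. Let $M(h;t)$ be the maximum of $v\,|h|_{\mathcal C,\infty}$ over the chains with $\delta\ge t$.

**THEOREM 3.** *If $\Omega$ is curved, there exists $B$ such that for every image $h$ and every $t\ge B^2/N$,*

$$E(h;t)\lesssim\|h\|_1^{4/3}\,M(h;t/B)^{2/3}. \tag{4.19}$$

The proof is in Appendix C.

## 5. Deconvolution of Bounded Variation Images

### 5.1. *A Constrained Total Variation Estimator*

The estimator minimizes the total variation among images whose packet coefficients agree with the data. This principle goes back to Nemirovski [12]. It was used with total variation by Candès and Guo [2], and analyzed through interpolation inequalities in [5].

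Let $\sigma_{\mathcal C}=\sigma/v$ under (D) and $\sigma_{\mathcal C}=\sigma\delta^{-p}$ under (H$_p$). By (4.13) and (4.14), $\sigma/|\widetilde u|\lesssim\sigma_{\mathcal C}$ on the frequencies of $\mathcal C$. We take $q=\infty$, except under (H$_p$) with $p<3/2$, where we fix a finite $q>\max\big(\frac2{2p-1},\frac8{3-2p}\big)$. The thresholds are

$$T_{\mathcal C}=A_0\,\sigma_{\mathcal C}\,\big(\delta^{-1/q}+\sqrt{\log N}\big), \tag{5.20}$$

where $A_0$ is a large constant.

Low frequencies need one more constraint. Define filters $\kappa_1,\kappa_2$ by

$$\widetilde\kappa_i=\widetilde\phi_0^{\,2}\,\widetilde D_i\big/\big(|\widetilde D_1|^2+|\widetilde D_2|^2\big),\qquad\widetilde\kappa_i(0)=0,$$

and let $|f|_*=|\widetilde f(0)|/N+\sum_i\|\kappa_i\star f\|_\infty$. The Plancherel formula gives

$$\|\phi_0\star f\|^2=\frac{|\widetilde f(0)|^2}{N^2}+\sum_i\langle D_if,\kappa_i\star f\rangle\le|f|_*^2+\|f\|_{tv}\,|f|_* . \tag{5.21}$$

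The estimator is $\hat\theta=P_{\mathbf V}\theta^*$, where $\theta^*$ minimizes $\|f\|_{tv}$ over the real images $f$ such that

$$|X-f|_{\mathcal C,q}\le T_{\mathcal C}\ \text{ for all chains},\qquad |X-f|_*\le A_0\,\sigma\log N . \tag{5.22}$$

This is a convex program of polynomial size, and it does not depend on $C$. We denote its maximum risk over $\Theta$ by $r_c(\Theta)$.

**PROPOSITION 1.** *Suppose (D) or (H$_p$), and (2.8). Let $\theta\in\Theta$, $\Delta=\theta^*-\theta$ and $h=\Delta-\phi_0\star\Delta$. Outside an event which contributes $O(C^2/N)$ to the risk,*

$$\|h\|_1\lesssim C,\qquad |h|_{\mathcal C,q}\lesssim T_{\mathcal C}\ \text{ for all chains},\qquad \|\hat\theta-P_{\mathbf V}\theta\|^2\lesssim E(h;0)+C\sigma\log N .$$

The proof is in Appendix D. In the range (2.8), both $C^2/N$ and $C\sigma\log N$ are $O(C^2(\sigma/C)^\alpha)$. It thus remains to bound $E(h;0)$ with Theorems 2 and 3.

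### 5.2. *Minimax Risk*

**THEOREM 4.** *Let $\Omega$ be any open convex set, symmetric about $0$, with closure in $(-\pi,\pi)^2$. Under (D), if $N^\varepsilon\le C/\sigma\le N^{3/2}$ then*

$$C^{4/3}\sigma^{2/3}\lesssim r_n(\Theta)\le r_c(\Theta)\lesssim C^{4/3}\sigma^{2/3}(\log N)^{11}. \tag{5.23}$$

The proof is in Appendix E. The power of the logarithm is not optimized.

The lower bound explains why the shape of the pupil does not affect the exponent. A packet of total variation $C$ whose spectrum fills a convex region of area $v$ has energy $\sim C^2v$. By (2.5), a frequency where $|\widetilde u|\sim v$ is the center of such a region inside $\Omega$, whatever the pupil. The packet is invisible when $C^2v^3\sim\sigma^2$.

**THEOREM 5.** *Suppose (H$_p$) with $p>1/2$, and (2.8). Then*

$$r_n(\Theta)\sim r_c(\Theta)\sim\begin{cases}C^2\Big(\dfrac{\sigma^2}{C^2}\Big)^{2/(2p+3)}&\text{if }1/2<p<3/2,\\[3mm] C^2\Big(\dfrac{\sigma^2\log N}{C^2}\Big)^{3/(4p+3)}&\text{if }p\ge3/2 .\end{cases} \tag{5.24}$$

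The proof is in Appendix F. The case $p=3/2$ is (1.4). For $p\ge3/2$, the lower bound comes from a single oscillating needle of unknown orientation. For $p<3/2$, it comes from a round patch of speckle, which superposes waves of all orientations.

Since $\alpha>2/(2p+1)$ for every $p>1/2$, Theorems 1 and 5 show that under (H$_p$) and (2.8) all diagonal estimators are suboptimal by a power of $C/\sigma$. For a circular pupil the loss is at least a constant times $(C/\sigma)^{1/6}(\log N)^{-4/3}$. Theorem 1 makes no claim about block thresholding or thresholding in redundant frames.

## A. Proof of Theorem 1

Let $\sigma_g^2=\mathsf E\langle z,g\rangle^2$, which is $\gtrsim\sigma^2$. When $\theta$ is replaced by $\pm\theta$ with equal probabilities, each term of (3.9) faces a two-point problem with one Gaussian observation. The maximum risk $r$ therefore satisfies

$$r\gtrsim\sum_{g\in\mathcal B}\min\big(\langle\theta,g\rangle^2,\sigma_g^2\big)\qquad\text{for all }\theta\in\Theta. \tag{A.25}$$

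Let $\theta_n\in\Theta$ be a sum of $n$ Diracs of amplitudes $\pm C/(4n)$, with independent uniform signs and positions. Then $\langle\theta_n,g\rangle$ is a sum of $n$ independent symmetric variables $\xi_i$ with the same law. Conditionally on the $|\xi_i|$, the Paley–Zygmund inequality shows that its square is at least $\frac12\sum\xi_i^2$ with probability at least $1/12$. Hence

$$\mathsf E\min\big(\langle\theta_n,g\rangle^2,\sigma_g^2\big)\gtrsim\sigma_g^2\Big(1-\big(\mathsf E e^{-\xi_1^2/\sigma_g^2}\big)^n\Big)\gtrsim\min\Big(\sigma_g^2,\ \frac n{N^2}\sum_x\min\Big(\frac{C^2g[x]^2}{n^2},\sigma_g^2\Big)\Big).$$

We sum over the $O(\log N)$ dyadic values $n\le AC/\sigma$. For each $x$, one of them is equivalent to $\max(1,C|g[x]|/\sigma_g)$. With (A.25) this gives

$$r\log N\gtrsim\sum_{g\in\mathcal B}\min\big(\sigma_g^2,\ N^{-2}Z_g\big),\qquad Z_g=\sum_x\min\big(C^2g[x]^2,\ C\sigma_g|g[x]|\big). \tag{A.26}$$

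Let $\delta=(\sigma/C)^{2/(2p+1)}$ and $e_g=E(g;0,\delta)$. By (2.8), $N\delta\to\infty$, so $\sum_ge_g\sim\delta N^2$. Moreover

$$\sigma_g^2\gtrsim\sigma^2\delta^{-2p}e_g=C^2\delta\,e_g .$$

Write $g=g_1+g_2$, where $g_2$ is the restriction of $g$ to $\{C|g|>\sigma_g\}$. Then $Z_g=C^2\|g_1\|^2+C\sigma_g\|g_2\|_1$, and (4.15) gives

$$e_g^{1/2}\lesssim\|g_1\|+\delta^{1/2}\|g_2\|_1 .$$

Whichever of these two terms is larger, we get $Z_g\gtrsim C^2e_g$. Each term of (A.26) is thus $\gtrsim C^2e_g/N^2$. It follows that $r\log N\gtrsim C^2\delta$, which is (3.10).

## B. Proof of Theorem 2

Let $\Lambda=v^{1/2}|h|_{\mathcal C,4}$ and $g_\tau=h_\tau\star\phi_\tau$, so that $E_{\mathcal C}(h)=\langle h,\sum_{\tau\in\mathcal C}g_\tau\rangle$. For each integer $K\ge300$ we construct a decomposition

$$\sum_{\tau\in\mathcal C}g_\tau=G+R,\qquad\|G\|_\infty\lesssim K^3\Lambda,\qquad\|R\|^2\lesssim E_{\mathcal C}(h)/K, \tag{B.27}$$

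where $R$ has its spectrum in $\Omega\cap\{d\ge cK\delta\}$. It implies

$$E_{\mathcal C}(h)\lesssim K^3\Lambda\|h\|_1+\big(E(h;cK\delta)\,E_{\mathcal C}(h)/K\big)^{1/2},$$

and (4.17) follows by taking $K$ to be a large constant times $1/\eta$.

**Kernel estimates.** We work in the coordinates of the chart. For $\xi\in\mathbb Z^2$, let

$$W_\tau(\xi)=1+\ell\,|\xi_1+\gamma'(s_\tau)\xi_2|+\delta|\xi_2| .$$

Since $\ell\gtrsim\delta$, we have $W_\tau(\xi)\gtrsim1+\delta|\xi|$. Integration by parts in (4.12) and the Poisson formula give, for any fixed $j$,

$$|\phi_\tau[x]|\lesssim v\sum_{n\in\mathbb Z^2}W_\tau(x+nN)^{-j}.$$

The same bound then holds for $k_\tau=|\phi_\tau|/w_\delta$. Since $N\delta\ge1$, we get

$$|\phi_\tau|\lesssim v\,w_\delta,\qquad\|\phi_\tau\|_1\lesssim1,\qquad\sum_{x_1}|\phi_\tau[x_1,x_2]|\lesssim\delta . \tag{B.28}$$

These three bounds also hold for $\phi_0$.

Next we count the packets that pass through two given pixels:

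$$\min\big(1,\delta|x_2-x_2'|\big)\sum_{\tau\in\mathcal C}\sum_yk_\tau[x-y]\,k_\tau[x'-y]\lesssim v . \tag{B.29}$$

Indeed, the sum over $y$ is at most a constant times

$$v\sum_{\xi\equiv x-x'\ (\mathrm{mod}\ N)}(1+\delta|\xi|)^{-3}\big(1+\ell|\xi_1+\gamma'(s_\tau)\xi_2|\big)^{-2}.$$

By (4.11), the slope $\gamma'(s_\tau)$ increases by at least $\delta/(16\ell)$ every two steps along the chain. The sum over $\tau$ of the last factor is therefore $\lesssim1+1/(\delta|\xi_2|)$. Since $|\xi_2|\ge|x_2-x_2'|$, this proves (B.29).

Let $c_0$ be a small constant. If $K\delta>c_0$, we take $R=0$, because (B.28) and Hölder's inequality give

$$\Big\|\sum_\tau g_\tau\Big\|_\infty\lesssim v^{1/2}|h|_{\mathcal C,1}\lesssim\delta^{-3/4}\Lambda\lesssim K\Lambda .$$

We now suppose that $K\delta\le c_0$.

**Step 1: bounding the square function.** Many packets may cross at one pixel. We cut a short gap in each of them, at a position chosen to remove all large crossings at once. The count (B.29) is used in the spirit of the "two ends" argument for Kakeya sets [15].

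Let $\beta[t]$ be the average of $e^{i\xi t}$ over $\xi\in(2\pi/N)\mathbb Z\cap[K\delta,2K\delta]$. Then

$$|\beta|\le1,\qquad\sum_t|\beta[t]|^2\lesssim\frac1{K\delta},\qquad|1-\beta[t]|^2\le4K\min(1,\delta|t|). \tag{B.30}$$

For each $(\tau,y)$, let $\beta_{\tau,y}$ be a convex combination of the functions $x\mapsto\beta[x_2-a]$, to be chosen below. Set

$$r_\tau[x]=\sum_yh_\tau[y]\,\phi_\tau[x-y]\,\beta_{\tau,y}[x],\qquad f_\tau=g_\tau-r_\tau .$$

The spectrum of $r_\tau$ lies in $\{\omega_1\in2I_\tau,\ K\delta\le H\le3K\delta\}$, so the $r_\tau$ are orthogonal. By the Cauchy–Schwarz inequality, (B.28) and (B.30),

$$\|r_\tau\|^2\lesssim\sum_y|h_\tau[y]|^2\sum_x|\phi_\tau[x-y]|\,|\beta_{\tau,y}[x]|^2\lesssim\|h_\tau\|^2/K . \tag{B.31}$$

In the same way $\sum_\tau|f_\tau[x]|^2\lesssim\Phi[x]$, where

$$\Phi[x]=\sum_{\tau,y}|h_\tau[y]|^2\,|\phi_\tau[x-y]|\,|1-\beta_{\tau,y}[x]|^2 .$$

We claim that the $\beta_{\tau,y}$ can be chosen so that

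$$\max_x\Phi[x]\lesssim K^{1/2}\Lambda^2. \tag{B.32}$$

Each $\Phi[x]$ is a convex function of the $\beta_{\tau,y}$, which range over a compact convex set. By the minimax theorem, it is enough to obtain the same bound for $\sum_x\mu[x]\Phi[x]$, for each probability $\mu$ on the pixels, with a choice that may depend on $\mu$.

We take $\beta_{\tau,y}[x]=\beta[x_2-a]$, with $a$ achieving

$$Z_{\tau,y}=\min_a\sum_x\mu[x]\,|\phi_\tau[x-y]|\,|1-\beta[x_2-a]|^2 .$$

Let $S=\sum_x\mu[x]|\phi_\tau[x-y]|$, so that $Z_{\tau,y}\le4S$. The minimum is also at most the average over $a=x_2'$ with weights $\mu[x']|\phi_\tau[x'-y]|/S$. Multiplying these two bounds gives

$$Z_{\tau,y}^2\le16K\sum_{x,x'}\mu[x]\mu[x']\,|\phi_\tau[x-y]|\,|\phi_\tau[x'-y]|\,\min\big(1,\delta|x_2-x_2'|\big).$$

Partition the pixels into blocks with sides $\sim1/\delta$. For a block $\mathcal S$ with center $o$, (B.29) and (4.16) give respectively

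$$\sum_\tau\sum_{y\in\mathcal S}Z_{\tau,y}^2\lesssim Kv\Big(\sum_x\mu[x]\,w_\delta[x-o]\Big)^2,\qquad\sum_\tau\sum_{y\in\mathcal S}|h_\tau[y]|^4\lesssim v\,|h|_{\mathcal C,4}^4 .$$

We apply the Cauchy–Schwarz inequality in each block. The sum of $w_\delta[x-o]$ over the centers is bounded, so

$$\sum_x\mu[x]\Phi[x]=\sum_{\tau,y}|h_\tau[y]|^2Z_{\tau,y}\lesssim K^{1/2}\,v\,|h|^2_{\mathcal C,4},$$

which proves (B.32).

**Step 2: from the square function to a bounded function.** Truncating $\sum f_\tau$ would spread its spectrum outside $\Omega$. We use instead Clunie's version [3] of the Rudin–Shapiro recursion, which Fournier [7] applied to pure frequencies on a convex curve.

Order the chain from left to right and split it into $K$ families, each containing every $K$-th packet. Let

$$\lambda=K\max_x\Big(\sum_{\tau\in\mathcal C}|f_\tau[x]|^2\Big)^{1/2}\lesssim K^{5/4}\Lambda .$$

We may suppose $\lambda>0$. Let $F_1,\dots,F_n$ be the functions $f_\tau/\lambda$ of one family, in order. The spectrum of $F_k$ lies in $\{\omega_1\in2I_k,\ 0<H\le3K\delta\}$. Starting from $a_0=1$ and $b_0=0$, define pointwise

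$$a_k=a_{k-1}-\overline{F_k}\,b_{k-1},\qquad b_k=b_{k-1}+F_k\,a_{k-1}.$$

With $\Sigma=\sum_k|F_k|^2\le K^{-2}$, we have

$$|a_n|^2+|b_n|^2=\prod_k(1+|F_k|^2)\le1+\Sigma+\Sigma^2 . \tag{B.33}$$

Expanding the recursion gives $b_n=\sum_kF_k+e$, where $e$ is a sum of products

$$\pm F_{k_1}\overline{F_{k_2}}F_{k_3}\cdots F_{k_{2j+1}},\qquad j\ge1,\quad k_1<\dots<k_{2j+1}.$$

Likewise, $a_n-1$ is a sum of such products with an even number of factors.

A frequency of an odd product is an alternating sum $\omega=\omega^1-\omega^2+\dots+\omega^{2j+1}$. The first coordinates $t_i$ of the $\omega^i$ increase, so $\omega_1\in[t_1,t_{2j+1}]$. Moreover

$$H(\omega)=\sum_i\pm H(\omega^i)+\Gamma,\qquad\Gamma=\sum_i\pm\gamma(t_i)-\gamma\Big(\sum_i\pm t_i\Big),$$

with alternating signs. For $t<t'<t''$,

$$\gamma(t)-\gamma(t')+\gamma(t'')-\gamma(t-t'+t'')=\int_t^{t''}\min(s-t,\ t''-s,\ t'-t,\ t''-t')\,\gamma''(ds).$$

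The number $\Gamma$ is the sum of $j$ such expressions, with $t=t_1-t_2+\dots+t_{2i-1}\le t_{2i-1}$, $t'=t_{2i}$ and $t''=t_{2i+1}$. Between two consecutive $t_i$ lie at least $K-1$ disjoint intervals $9I$ of the chain. On at least $K/3$ of those between $t'$ and $t''$, the integrand is at least $K\ell$. Hence (4.11) gives $\Gamma\ge jK^2\delta/48$. Since $K\ge300$,

$$3K\delta<\Gamma-3jK\delta\le H(\omega)\le2\Gamma .$$

As $\gamma$ is Lipschitz, $\Gamma\lesssim t_{2j+1}-t_1\lesssim|J|+\ell_0$, so $\omega$ stays in the chart. The spectrum of $e$ thus lies in the part of the chart where $H>3K\delta$. In particular, $e,F_1,\dots,F_n$ are orthogonal.

A frequency of an even product is the difference of two points of the chart with distinct first coordinates, so it is not zero modulo $2\pi$. Hence $a_n$ has mean $1$, and $\|a_n\|^2\ge N^2$. Summing (B.33) over the pixels now gives

$$N^2+\sum_k\|F_k\|^2+\|e\|^2\le N^2+\sum_k\|F_k\|^2+\sum_x\Sigma[x]^2 .$$

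Therefore $\|e\|^2\le K^{-2}\sum_k\|F_k\|^2$. Also, $|b_n|\le2$ by (B.33).

The sum of the $f_\tau$ over the family is $\lambda b_n-\lambda e$. Summing over the $K$ families, we set

$$G=\sum\lambda b_n,\qquad R=\sum_\tau r_\tau-\sum\lambda e .$$

Then $\|G\|_\infty\le2K\lambda\lesssim K^3\Lambda$. Moreover $\|\sum\lambda e\|^2\le K^{-1}\sum_\tau\|f_\tau\|^2\lesssim E_{\mathcal C}(h)/K$. Together with (B.31), this proves (B.27).

## C. Proof of Theorem 3

The proof shows that different scales use essentially different parts of the mass of $|h|$. It relies on two lemmas.

**LEMMA 1.** *Suppose that $\Omega$ is curved, that $s\ge2A_1^2/N$, and that the spectrum of $g$ is in $\{|\omega|\le s/(2A_1)\}$. Then*

$$M(hg;s)\lesssim\|g\|_\infty\,M\big(h;s/(2A_1^2)\big).$$

Each $\widetilde\phi_\tau$ is a bump adapted to a $\delta^{1/2}\times\delta$ rectangle parallel to the nearest part of $\partial\Omega$. It meets $O(1)$ others. Their scales are equivalent to $\delta$ and their directions differ by $O(\delta^{1/2})$, so their rectangles are comparable. Hence

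$$\widetilde\psi_\tau=\widetilde\phi_\tau\Big/\sum_{\tau'}\widetilde\phi_{\tau'}^{\,2},$$

where the sum runs over packets of all scales, is a bump adapted to the same rectangle. As in (B.28), $\|\psi_\tau\|_1\lesssim1$.

If $\delta_\tau\ge s$, then $(hg)_\tau$ depends only on the frequencies of $h$ within $s/(2A_1)$ of the support of $\widetilde\phi_\tau$. These lie in $\Omega$ and meet $O(1)$ packets $\tau'$, all with $\delta_{\tau'}\sim\delta_\tau$ and $\delta_{\tau'}\ge s/(2A_1^2)$. Thus

$$(hg)_\tau=\sum_{\tau'}\big((h_{\tau'}\star\psi_{\tau'})\,g\big)\star\phi_\tau ,$$

and the lemma follows by taking sup norms.

**LEMMA 2.** *Let $Z_{t,y}=\min_a\sum_x|h[x]|\,w_t[x-y]\,\min(1,t|x-a|)$. When $t$ runs over a geometric sequence of ratio $2$ in $[1/N,1]$,*

$$\sum_tt^2\sum_yZ_{t,y}^{4/3}\lesssim\|h\|_1^{4/3}.$$

Write $\mu=|h|$, $w=w_t[x-y]$, $w'=w_t[x'-y]$, $r=|x-x'|$ and $S=\sum_x\mu[x]w$. Using $Z_{t,y}\le S$ and averaging over $a=x'$ gives

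$$Z_{t,y}^{4/3}\le S^{-2/3}\sum_{x,x'}\mu[x]\mu[x']\,ww'\min(1,tr).$$

Let $V(x,x')$ be the $\mu$-mass of the closed ball of center $x$ and radius $r$. This ball lies within $3\max(|x-y|,|x'-y|)$ of $y$, so $S\gtrsim V\min(w,w')$. It follows that

$$S^{-2/3}ww'\lesssim(w+w')(1+tr)^{-1}V^{-2/3}.$$

Now $t^2\sum_y(w+w')\lesssim1$ and $\sum_t\min(1,tr)(1+tr)^{-1}\lesssim1$. Finally, ordering the $x'$ by their distance to $x$ gives

$$\sum_{x'}\mu[x']\,V(x,x')^{-2/3}\le\int_0^{\|h\|_1}s^{-2/3}ds=3\|h\|_1^{1/3}.$$

Summing against $\mu[x]$ proves the lemma.

We also need windows. For $2\pi/N\le\zeta\le1$, a dilated smooth even bump in frequency gives a real image $b$ such that

$$\text{the spectrum of }b\text{ is in }\{|\omega|\le\zeta\},\qquad\|b\|^2=\zeta^{-2},\qquad|b|\lesssim w_\zeta . \tag{C.34}$$

Let $B=4A_1^3$, and let $Q$ be the best constant in (4.19) for the given $N$. It is finite, as one sees by summing (4.18) over the chains with $\delta\ge t/A_1$, with $\eta=c/\log N$. We must bound $Q$ independently of $N$.

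Fix $h$ and $t_0\ge B^2/N$, and let

$$\mathcal N=\|h\|_1^{4/3}M(h;t_0/B)^{2/3}.$$

Let $K\ge64A_1^2$ be an integer and let $\eta\le1/B$. Since $\partial\Omega$ is smooth, there is $0<c_1\le1$ with the following property. From any $\omega\in\Omega$ with $d(\omega)\le c_1$, there is one of the four coordinate directions along which $d$ increases at rate at least $1/2$ over a length $c_1$.

Consider $t=2^jt_0$ with $j\ge0$ and $Kt\le c_1$. Choose $\zeta\in(2\pi/N)\mathbb Z$ between $t/(16A_1^2)$ and $t/(8A_1^2)$, and $b$ as in (C.34). Let $a$ achieve $Z_{t,y}$, and set

$$f_y[x]=h[x]\,b[x-y],\qquad f_{y,k}[x]=f_y[x]\,\big(1-e^{-i\zeta(x_k-a_k)}\big),\quad k=1,2 .$$

Then $\|f_{y,k}\|_1\lesssim Z_{t,y}$, and Lemma 1 gives

$$M\big(f_{y,k};t/(2A_1)\big)\lesssim M(h;t_0/B). \tag{C.35}$$

The Fourier transform of $f_{y,k}$ bounds the change of $|\widetilde f_y|$ over one step of length $\zeta$ along the $k$-th axis. This yields a discrete Hardy inequality. Start from $\omega^0\in\Omega$ with $t/2\le d(\omega^0)\le3t$, and take steps $\omega^1,\omega^2,\dots$ of length $\zeta$ in the direction where $d$ increases. For $K\le n<2K$,

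$$|\widetilde f_y(\omega^0)|^2\le4K\sum_{l<2K}|\widetilde f_{y,k}(\omega^l)|^2+2|\widetilde f_y(\omega^n)|^2 .$$

The path stays in $\{t/2\le d\le Kt\}$, and $d(\omega^n)\ge2t$. Each path leaves the starting layer after $O(t/\zeta)=O(1)$ steps, so each frequency lies on $O(1)$ paths. Averaging over $n$ and summing over $\omega^0$ gives

$$E(f_y;t/2,3t)\lesssim K\sum_kE(f_{y,k};t/2,Kt)+K^{-1}E(f_y;2t,Kt).$$

By the Plancherel formula, $\zeta^2\sum_y|\widetilde f_y|^2$ is the convolution of $|\widetilde h|^2$ with a probability supported in $\{|\omega|\le\zeta\}$. Summing over $y$ therefore yields

$$E(h;t,2t)\lesssim Kt^2\sum_{y,k}E(f_{y,k};t/2,Kt)+K^{-1}E(h;t,2Kt). \tag{C.36}$$

The layer $t/2\le d\le Kt$ is covered by $O(\log K)$ chains with $\delta\ge t/(2A_1)$. We apply (4.18) to $f_{y,k}$ on each of them. Since $\delta/\eta\ge Bt/(2A_1)$, the last term of (4.18) is controlled by the definition of $Q$ and by (C.35). We obtain

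$$E(f_{y,k};t/2,Kt)\lesssim\log K\,(\eta^{-4}+\eta Q)\,Z_{t,y}^{4/3}\,M(h;t_0/B)^{2/3}. \tag{C.37}$$

The remaining frequencies, where $d\ge\max(t_0,c_1/K)$, are also covered by $O(\log K)$ chains. Applying (4.18) to $h$ itself bounds their energy by $A\log K\,(\eta^{-4}+\eta Q)\,\mathcal N$.

We insert (C.37) in (C.36), sum over $t$ with Lemma 2, and add this last contribution:

$$E(h;t_0)\le AK\log K\,(\eta^{-4}+\eta Q)\,\mathcal N+A\,\frac{\log K}K\,E(h;t_0),$$

where $A$ does not depend on $K$ or $\eta$. Choose $K$ so that the last coefficient is at most $1/2$. Since $h$ and $t_0$ are arbitrary,

$$Q\le2AK\log K\,(\eta^{-4}+\eta Q).$$

Then choose $\eta$ so that $2AK\eta\log K\le1/2$. As $Q$ is finite, $Q\lesssim1$.

## D. Proof of Proposition 1

By (B.28), $\|\phi_\tau\|^2\lesssim v$. Each coefficient $v^{-1/2}z_\tau[y]$ is therefore a linear function of $\nu/\sigma$ of norm $O(\sigma_{\mathcal C})$. We also have $E_{\mathcal C}(z)^{1/2}\lesssim\sigma_{\mathcal C}\|\nu/\sigma\|$. For finite $q$ and fixed $o$, Hölder's inequality shows that the norm of $z$ in (4.16) is an $O(\sigma_{\mathcal C})$-Lipschitz function of $\nu/\sigma$. Its mean is $O(\sigma_{\mathcal C}\delta^{-1/q})$.

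The variance of $\kappa_i\star z[x]$ is $\lesssim\sigma^2N^{-2}\sum_{\omega\ne0}|\omega|^{-2}\lesssim\sigma^2\log N$, and that of $\widetilde z(0)/N$ is $O(\sigma^2)$. Gaussian concentration and a union bound now show that $f=\theta$ satisfies (5.22) with probability at least $1-N^{-j}$. Here $j$ is as large as we wish if $A_0$ is large.

On this event, $\|\Delta\|_{tv}\le2C$, $|\Delta|_{\mathcal C,q}\le2T_{\mathcal C}$ and $|\Delta|_*\le2A_0\sigma\log N$. Since $\phi_0$ has sum $1$ and fast decay,

$$\|h\|_1\le\sum_y|\phi_0[y]|\ \|\Delta-\Delta[\cdot-y]\|_1\lesssim\sum_y|\phi_0[y]|\,|y|\ \|\Delta\|_{tv}\lesssim C.$$

The seminorms (4.16) are translation invariant, so $|h|_{\mathcal C,q}\le(1+\|\phi_0\|_1)|\Delta|_{\mathcal C,q}$. By (5.21), $\|\phi_0\star\Delta\|^2\lesssim C\sigma\log N$. This proves the three inequalities.

It remains to bound the contribution of the complementary event. The projection $X'$ of $X$ on the frequencies where $d\ge1/(A_1N)$ always satisfies (5.22), and $1/|\widetilde u|$ is polynomially bounded in $N$ on these frequencies. Since $\|\theta^*\|_{tv}\le\|X'\|_{tv}$ and the mean of $\theta^*$ is constrained, we always have

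$$\|\Delta\|\le N^A(C+\sigma+\|\nu\|),$$

with an exponent independent of $j$. For $j$ large, the Cauchy–Schwarz inequality bounds this contribution by $C^2/N$.

## E. Proof of Theorem 4

**Upper bound.** Let $h$ satisfy the bounds of Proposition 1. The frequencies of $\Omega$ with $d\ge A_1/N$ are covered by chains, so (4.15) gives

$$E(h;0)\le\sum_{\mathcal C}E_{\mathcal C}(h)+AC^2/N. \tag{E.38}$$

Under (D), $v|h|_{\mathcal C,\infty}\lesssim\sigma\sqrt{\log N}$ for all chains. We apply (4.18) to the $O(\log^2N)$ chains with $\eta=c/\log^2N$. The last terms of (4.18) add up to at most $E(h;0)/2$, so

$$E(h;0)\lesssim(\log N)^{10}\,C^{4/3}(\sigma^2\log N)^{1/3}+C^2/N.$$

Proposition 1 then gives the upper bound in (5.23).

**Lower bound.** Let $v=(\sigma/C)^{2/3}$, which is at least $1/N$. Since $m$ is Lipschitz, there is a grid frequency $\omega^0$ on the horizontal axis with $m(\omega^0)\sim v$. The convex set $\mathcal M=\Omega\cap(2\omega^0-\Omega)$ is symmetric about $\omega^0$. By the Brunn–Minkowski inequality, $m^{1/2}$ is concave on $\Omega$. Applying this to $\omega$ and $2\omega^0-\omega$ gives $m(\omega)\le4m(\omega^0)$ for $\omega\in\mathcal M$.

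By John's theorem, $\mathcal M$ contains an ellipse $\omega^0+\mathcal E$ of area $\sim v$, with $\mathcal E$ centered at $0$. Let $\widetilde f\ge0$ be the linear image of a fixed radial bump, supported in $\mathcal E$ and equal to $1$ on $\mathcal E/2$. The Poisson formula gives $\|f\|_1\lesssim1$. Some translate of $\mathcal E/4$ contains $\gtrsim N^2v$ grid frequencies, and their differences lie in $\mathcal E/2$. Hence $\|f\|^2\gtrsim v$.

Since $\widetilde f\ge0$, the real image $f[x]\cos(\omega^0\cdot x)$ also has energy $\gtrsim v$. Its spectrum lies in $\mathcal M\cup-\mathcal M$. Let $\theta$ be the multiple of this image with $\|\theta\|^2=cC^2v$. For small $c$ we have $\theta\in\Theta\cap\mathbf V$, and

$$\|\theta\star u\|^2\lesssim cC^2v^3=c\sigma^2 .$$

The two-point bound [14] for $\pm\theta$ gives $r_n(\Theta)\gtrsim C^2v=C^{4/3}\sigma^{2/3}$.

## F. Proof of Theorem 5

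Let $\rho$ be the right side of (5.24). It corresponds to a critical scale $\delta_*$ defined by

$$\rho=C^2\delta_*^{3/2}=\sigma^2\delta_*^{-2p}\log N\quad(p\ge3/2),\qquad\rho=C^2\delta_*^2=\sigma^2\delta_*^{-2p-1}\quad(p<3/2).$$

By (2.8), $N^{-2/3}\le\delta_*\le N^{-c}$.

**Upper bound.** Let $h$ satisfy the bounds of Proposition 1, and let $F=E(h;0)$. We must show that $F\lesssim\rho$.

If $p=3/2$, then $M(h;1/N)\lesssim\sigma\sqrt{\log N}$. Theorem 3 with $t=B^2/N$, together with (4.15), gives $F\lesssim\rho+C^2/N\lesssim\rho$.

If $p\ne3/2$, we may suppose $F\ge\rho$. Let $\Lambda_{\mathcal C}=v^{1/2}|h|_{\mathcal C,4}$ and $\pi_{\mathcal C}=\min(\delta/\delta_*,\delta_*/\delta)$. We claim that for some $a>0$,

$$\Lambda_{\mathcal C}\lesssim C^{-1}(\rho F)^{1/2}\,\pi_{\mathcal C}^{\,a}. \tag{F.39}$$

Given this, apply Theorem 2 to each chain with $\eta_{\mathcal C}=c\,\pi_{\mathcal C}^{a/6}$. There are $O(1)$ chains at each scale, so $\sum\eta_{\mathcal C}\le1/2$ for small $c$, and $\sum\eta_{\mathcal C}^{-3}\pi_{\mathcal C}^a\lesssim1$. Then (E.38) gives $F\lesssim(\rho F)^{1/2}+C^2/N$, and hence $F\lesssim\rho$.

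To prove (F.39) for $p>3/2$, note that $\rho^{1/2}/C=\delta_*^{3/4}$. For $\delta\le\delta_*$ we use $|h|_{\mathcal C,\infty}\lesssim F^{1/2}$, which follows from $\|\phi_\tau\|^2\lesssim v$, and $|h|_{\mathcal C,2}\le F^{1/2}$. They give

$$\Lambda_{\mathcal C}\lesssim\delta^{3/4}F^{1/2}.$$

For $\delta\ge\delta_*$ we use the constraint $|h|_{\mathcal C,\infty}\lesssim T_{\mathcal C}$, which gives

$$\Lambda_{\mathcal C}\lesssim\delta^{3/4}F^{1/4}\big(\sigma^2\delta^{-2p}\log N\big)^{1/4}=\delta_*^{3/4}(F\rho)^{1/4}\,(\delta_*/\delta)^{p/2-3/4}.$$

For $p<3/2$ we have $\rho^{1/2}/C=\delta_*$ and $\sqrt{\log N}\lesssim\delta_*^{-1/q}$. For $\delta\ge\delta_*$, Hölder's inequality gives $|h|_{\mathcal C,4}\lesssim\delta^{1/q-1/4}|h|_{\mathcal C,q}$, so

$$\Lambda_{\mathcal C}\lesssim\sigma\,\delta^{1/2-p+1/q}\,\delta_*^{-1/q}=\delta_*\,\rho^{1/2}\,(\delta_*/\delta)^{p-1/2-1/q}.$$

For $\delta\le\delta_*$, we interpolate between the exponents $2$ and $q$. With $\vartheta=q/(2q-4)$,

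$$\Lambda_{\mathcal C}\lesssim\delta^{3/4}F^{(1-\vartheta)/2}\big(\sigma\delta^{-p-1/q}\big)^\vartheta=\delta_*\,F^{(1-\vartheta)/2}\rho^{\vartheta/2}\,(\delta/\delta_*)^{3/4-\vartheta(p+1/q)}.$$

The choice of $q$ in Section 5.1 makes both $p-1/2-1/q$ and $3/4-\vartheta(p+1/q)$ positive. Since $\rho\le F$, (F.39) holds in all four cases.

**Lower bound for $p\ge3/2$.** Take a dyadic $\delta\sim\delta_*$ and a chain of this scale with $\gtrsim\delta^{-1/2}$ packets. Since $N\delta\to\infty$, we have $\|\phi_\tau\|^2\sim\delta^{3/2}$. Let $\theta_\tau$ be the multiple of $\operatorname{Re}\phi_\tau$ with $\|\theta_\tau\|^2=c\rho$. For small $c$ these images belong to $\Theta\cap\mathbf V$. They are orthogonal, and

$$\|\theta_\tau\star u\|^2/\sigma^2\lesssim c\,\rho\,\delta^{2p}/\sigma^2\sim c\log N .$$

The logarithm of their number is $\gtrsim\log N$, with a constant independent of this $c$. For $c$ small enough, Fano's lemma [14] gives $r_n(\Theta)\gtrsim\rho$.

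**Lower bound for $p<3/2$.** Let $\delta=\delta_*$. Choose $n\sim1/\delta$ grid frequencies $\omega^k\in\Omega$ with $\delta\le d(\omega^k)\le2\delta$, such that the points $\pm\omega^k$ are $\delta$-separated. Take $b$ as in (C.34) with $\zeta=\delta/8$, and let

$$\psi_k[x]=b[x]^2\cos(\omega^k\cdot x).$$

These images have disjoint spectra, contained in the part of $\Omega$ where $d\sim\delta$. By (C.34) and Hölder's inequality, $\|\psi_k\|^2\sim\delta^{-2}$. For any signs, the Cauchy–Schwarz inequality and orthogonality give

$$\Big\|\sum_k\pm\psi_k\Big\|_1\le\|b\|\ \Big\|\sum_k\pm\,b\cos(\omega^k\cdot x)\Big\|\lesssim\delta^{-2}n^{1/2}\sim\delta^{-5/2}.$$

For small $c$, all the images $cC\delta^{5/2}\sum_k\pm\psi_k$ therefore belong to $\Theta\cap\mathbf V$. Each term has energy $\sim c^2C^2\delta^3$ before the convolution, and $\sim c^2C^2\delta^{3+2p}=c^2\sigma^2$ after it. With independent uniform signs, the problem splits into $n$ independent two-point problems. Hence

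$$r_n(\Theta)\gtrsim n\,C^2\delta^3\sim\rho ,$$

which completes the proof.
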